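# A Bounded Pursuer Team Guards a Point Against Any Number of Slower Evaders

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies a reach-avoid differential game in $\mathbb R^d$, $d\ge2$, in which pursuers of speed at most $1$ guard a point against finitely many cooperating evaders of speed at most $\alpha<1$. Capture requires coincidence, a pursuer may capture repeatedly and may use the evaders' current velocities, and a tie at the target goes to the evaders. We show that a team of bounded size, starting at the target, captures all the evaders, however many there are. For fixed $d$, the least such size is $\Theta((1-\alpha)^{-(d-1)})$ as $\alpha\to1$, which is $\Theta((1-\alpha)^{-2})$ in 3D space. Up to logarithmic factors, polynomially many evaders already force this size. The dependence on dimension has a sharp threshold. Three pursuers suffice in every dimension if $\alpha<\sqrt2-1$, whereas the required number is exponential in $d$ if $\alpha>\sqrt2-1$.

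## I. Introduction

In a multiplayer reach-avoid differential game (MRADG), a team of evaders tries to enter a target and a team of pursuers tries to capture them first. A basic design question is how many pursuers are needed. It is most pressing when the evaders are cheap and their number is not known in advance.

Since the work of Isaacs [2], such games have been approached by finding the winning regions, which is the Game of Kind (GoK), together with strategies that realize them. For large teams, the usual method is to solve small subgames and combine them by a matching [3]–[5]. Agasti, Reddy and Bhikkaji [1] developed this method for a point target in 3D space, using a linear program for the matching. They assume that pursuers and evaders are paired one to one, that the pursuers are not outnumbered, and that the pairing never changes. They leave the removal of these three assumptions as future work.

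Much less is known when a pursuer captures several evaders in turn. The evaders can then use decoys: one draws the pursuer away while another advances. Successive capture of two evaders was studied in [7], and reach-avoid versions in [8], [9]. Lee et al. [10] treat one defender and many attackers, with a prescribed capture order, through a nonconvex program. Agasti et al. [11] study one pursuer guarding a point in the plane against many equally fast evaders, and obtain guarantees that rely on a positive capture radius. Sequential arrivals are considered in [12], and the required number of defenders in an attrition model is studied numerically in [13].

In a one-to-one solution, the pursuer team must grow with the evader team. We ask whether this growth is necessary once all three assumptions of [1] are removed. For slower evaders it is not, and we determine the order of the team size that is required.

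*Contributions.* Let $n^\star(\alpha,d)$ be the least number of pursuers that, starting at the target, defeat every finite evader team in the point-capture game of Section II. We call it the *guard number*.

1. Theorem 2 shows that $n^\star(\alpha,d)\le C_d(1-\alpha)^{-(d-1)}$ for all $\alpha<1$. Theorem 3 shows that $n^\star(\alpha,d)\le3$ for $\alpha<\sqrt2-1$.
2. Theorem 4 shows that $n^\star(\alpha,d)$ is at least the number of balls of radius $(1-\alpha)/\alpha$ needed to cover the unit sphere. This matches the upper bound in order as $\alpha\to1$. The same theorem gives exponential growth in $d$ for $\alpha>\sqrt2-1$. These conclusions are collected in Theorem 6.
3. Theorem 5 shows that, for fixed $d$ and at the cost of logarithmic factors, the lower bound as $\alpha\to1$ needs only polynomially many evaders.

*Novelty and Differences with Existing Literature.*

1. The results give guarantees against all behavior of the opposing team. No pairing or capture order is imposed, in contrast with [1], [10].
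2. Known coalition bounds concern one evader. For example, $d$ members of a winning coalition suffice when the target is convex and the pursuers are no slower than the evader [6]. Against many evaders, the required number is unbounded as $\alpha\to1$, even for a point target. We know of no earlier determination of its order.
3. The pursuer strategies use Petrosyan's parallel pursuit [14] and a quantitative form of Pshenichnyi's encirclement argument [15]. The evader strategies use Isaacs' idea of staying able to reach a chosen point first. What is new is how these are combined across scales. In particular, the evaders arrange that a pursuer who presses an attack too far can never return to the defense.

*Organization.* Section II formulates the game. Section III treats the pursuit of one evader. Section IV constructs winning strategies for both teams and derives the bounds on the guard number. Section V gives numerical illustrations, and Section VI concludes.

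## II. Preliminaries and Problem Formulation

Fix $d\ge2$ and $0<\alpha<1$, and write $\varepsilon:=1-\alpha$. Evaders $E_1,\dots,E_m$ and pursuers $P_1,\dots,P_n$ move in $\mathbb R^d$ according to

$$\dot{\mathbf x}_{E_i}=\mathbf u_i,\quad \|\mathbf u_i\|\le\alpha,\qquad \dot{\mathbf x}_{P_j}=\mathbf v_j,\quad\|\mathbf v_j\|\le1, \tag{1}$$

with measurable controls. The target is the origin, and no evader starts there. Teammates may occupy the same point.

*Termination criterion.* An evader is captured when it coincides with a pursuer away from the origin. It then stops, while the pursuer plays on. The pursuer team wins if every evader is captured in finite time. The evader team wins if an uncaptured evader reaches the origin. As in [1], this counts as an evader win even if a pursuer is there at the same instant, so waiting on the target is not a defense.

**Remark 1.** The target, the capture condition and the tie rule are those of [1]. The differences are that pursuers continue after a capture, no roles are assigned, and speeds are bounded rather than constant. The pursuer results below remain true if some pursuers are faster or some evaders are slower than (1) specifies.

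*Game of Kind.* Strategies are nonanticipative maps from the opponents' controls to a team's own controls [16]. A strategy is winning if it wins against every control of the opponents. With exact capture, both sides of a game can sometimes have winning strategies in this sense [17]. That does not happen here. Our evader strategies use observations with a delay that is bounded away from zero on every compact interval before the end of play. They can therefore be played, step by step, against any nonanticipative pursuer strategy.

The barrier function of the one-on-one game in [1] is

$$B_{ij}:=\|\mathbf x_{E_i}\|^2-\alpha^2\|\mathbf x_{P_j}\|^2 .$$

It is positive exactly when $P_j$ can reach the origin before $E_i$.

**Definition 1.** The guard number $n^\star(\alpha,d)$ is the least $n$ such that $n$ pursuers starting at the origin have a winning strategy for every finite $m$ and all initial positions of the evaders.

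*Problem formulation and solution approach.* We address two questions.

1. Is the guard number finite?
2. How does it depend on the speed ratio and the dimension?

For the upper bounds, we show that the pursuers can capture one evader and all return to the origin before any other evader arrives. For the lower bounds, we show that the evaders can exploit any gap in a covering of the sphere.

Let $\mathcal N_d(\rho)$ be the least number of closed balls of radius $\rho>0$, with arbitrary centers, that cover the unit sphere of $\mathbb R^d$. We use the following standard facts.

**Lemma 1.**

(i) $\rho^{-(d-1)}\le\mathcal N_d(\rho)\le(1+2/\rho)^d$.

(ii) If $\rho<1$, then $\mathcal N_3(\rho)\ge 2/(1-\sqrt{1-\rho^2})$.

(iii) If $n<\mathcal N_d(\rho)$, then $n<\mathcal N_d(\rho')$ for some $\rho'>\rho$.

*Proof.* The part of the sphere inside a ball of radius $\rho$ lies on the boundary of a convex subset of that ball. Its area is therefore at most $\rho^{d-1}$ times the area of the sphere. For the upper bound, take a maximal $\rho$-separated subset of the sphere and compare volumes. This proves (i).

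For $\rho<1$, the covered part is a cap of angular radius at most $\arcsin\rho$, which gives (ii). Finally, if $n$ balls cover the sphere for every radius larger than $\rho$, then a convergent subsequence of their centers gives a covering with radius $\rho$. This proves (iii). ∎

## III. $n$ versus 1 Differential Game

Consider one evader $E$ with control $\mathbf u$, and a pursuer $P$ with initial offset $\mathbf z=\mathbf x_P(0)-\mathbf x_E(0)\neq0$. Parallel pursuit [14] is the strategy

$$\mathbf v=\mathbf u-\frac{G(\mathbf u,\mathbf z)}{\|\mathbf z\|^2}\mathbf z,\qquad G(\mathbf u,\mathbf z):=\langle\mathbf u,\mathbf z\rangle+\sqrt{\langle\mathbf u,\mathbf z\rangle^2+(1-\|\mathbf u\|^2)\|\mathbf z\|^2}. \tag{2}$$

Expanding the square gives $\|\mathbf v\|=1$. Until capture,

$$\mathbf x_P-\mathbf x_E=\lambda\mathbf z,\qquad\lambda(0)=1,\qquad\dot\lambda=-G(\mathbf u,\mathbf z)/\|\mathbf z\|^2 .$$

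**Lemma 2.** Under (2), the following hold.

(i) Capture occurs within time $\|\mathbf z\|/\varepsilon$.

(ii) If $P$ starts at the origin, then $0<\|\mathbf x_P(t)\|\le\|\mathbf x_E(t)\|$ for all $t>0$ up to capture.

(iii) Let several pursuers use (2), and let $\mathbf Z$ be a random vector with mean zero whose values are among their initial offsets. If $\mathbb E|\langle\boldsymbol\omega,\mathbf Z\rangle|\ge b>0$ for every unit vector $\boldsymbol\omega$, then capture occurs within time $\mathbb E\|\mathbf Z\|^2/b$.

*Proof.* (i) The distance decreases at the rate $\|\mathbf v-\mathbf u\|\ge\varepsilon$.

(ii) By (2), $\langle\mathbf v,\mathbf z\rangle<0$, so $\langle\mathbf x_P(t),\mathbf z\rangle<0$. Hence $\mathbf x_P\ne0$ and $\|\mathbf x_E\|^2=\|\mathbf x_P-\lambda\mathbf z\|^2\ge\|\mathbf x_P\|^2$.

(iii) Let $F:=\mathbb E[\|\mathbf Z\|^2\lambda_{\mathbf Z}]$, where $\lambda_{\mathbf z}$ belongs to the pursuer with offset $\mathbf z$. Then $F(0)=\mathbb E\|\mathbf Z\|^2$, and $F>0$ before capture. Write $\mathbf u=\|\mathbf u\|\boldsymbol\omega$ with $\|\boldsymbol\omega\|=1$. The square root in (2) is at least $|\langle\boldsymbol\omega,\mathbf z\rangle|$. Since $\mathbb E\mathbf Z=0$, we obtain $\dot F=-\mathbb E\,G(\mathbf u,\mathbf Z)\le-b$. ∎

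The bound in (i) deteriorates as $\alpha\to1$. A lattice formation avoids this.

**Theorem 1 (Capture by a lattice).** Let $a>0$. Suppose that a pursuer occupies every point of $a\mathbb Z^d$ within distance $\frac32\sqrt d\,a$ of the evader. Then the evader can be captured within time $da$.

*Proof.* By scaling and translation, assume that $a=1$ and that the evader starts at $\mathbf y\in[-\frac12,\frac12]^d$. If $\mathbf y=0$, it is already captured. Otherwise, let $X_1,\dots,X_d$ be independent, where $X_k$ takes the values $-1,0,1$ with the quadratic B-spline probabilities

$$\tfrac12(\tfrac12-y_k)^2,\qquad \tfrac34-y_k^2,\qquad\tfrac12(\tfrac12+y_k)^2 .$$

Every value of $\mathbf Z:=\mathbf X-\mathbf y$ is the offset of a pursuer. Direct calculation gives

$$\mathbb EZ_k=0,\qquad\mathbb EZ_k^2=\tfrac14,\qquad\mathbb EZ_k^4=\tfrac14-\tfrac32y_k^2+3y_k^4\le\tfrac14 .$$

For a unit vector $\boldsymbol\omega$, put $S=\langle\boldsymbol\omega,\mathbf Z\rangle$. Then $\mathbb ES^2=\frac14$ and

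$$\mathbb ES^4\le\tfrac14\sum_k\omega_k^4+\tfrac3{16}\sum_{k\ne l}\omega_k^2\omega_l^2\le\tfrac14 .$$

Hölder's inequality gives $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}\ge\frac14$. Since $\mathbb E\|\mathbf Z\|^2=d/4$, Lemma 2(iii) completes the proof. ∎

## IV. Multiplayer Differential Game

### A. Game of Kind: Pursuer Team

The pursuers play in *rounds*. A round begins and ends with the team at the origin, and it removes one designated evader from a list that initially contains all of them. An evader captured by accident stays on the list and is treated as standing still.

Within a round, $r(t)$ is the least distance from the origin of the evaders that were listed when the round began. This function is $\alpha$-Lipschitz. To win, it suffices to complete each round in finite time while keeping $r>0$.

Suppose that some pursuers initially satisfy $B_{ij}>0$ for all $i$. They can all reach the origin before any evader does. In the next two proofs, we may therefore assume that they start there.

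Define

$$a:=\frac{\varepsilon}{2d+\frac32\sqrt d},\qquad \mathcal F:=\Big\{\mathbf f\in a\mathbb Z^d:\ \big|\|\mathbf f\|-1\big|\le\tfrac32\sqrt d\,a\Big\}. \tag{3}$$

**Theorem 2 (Pursuer team winning region).** Let $\bar n:=\min\{|\mathcal F|,\ \mathcal N_d(\varepsilon^2/2)\}$. If at least $\bar n$ pursuers initially satisfy $B_{ij}>0$ for all $i$, then the pursuer team wins, whatever the value of $m$. If these pursuers start at the origin, they can keep every evader at distance at least $(\varepsilon^2/2)^m r(0)$ from it.

Moreover, $|\mathcal F|\le C_d\,\varepsilon^{-(d-1)}$, where $C_d$ depends only on $d$. One may take $C_3=6800$.

*Proof.* First use one pursuer for each $\mathbf f\in\mathcal F$. Consider a round that starts at time $0$ with $r(0)=r_0$.

The pursuer associated with $\mathbf f$ follows the path $(1-\varepsilon/2)t\,\mathbf f$. This is admissible because $\|\mathbf f\|\le1+\varepsilon/2$. Since $1-\varepsilon/2>\alpha$, there is a first time $t_1$ at which

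$$(1-\varepsilon/2)t_1=r(t_1)=:r_1 .$$

On $[0,t_1]$ we have $r(t)\ge\max\{(1-\varepsilon/2)t,\ r_0-\alpha t\}\ge r_0/2$.

At time $t_1$, designate a listed evader at distance $r_1$. By (3), every point of $r_1a\mathbb Z^d$ within distance $\frac32\sqrt d\,ar_1$ of it is occupied. Theorem 1 gives capture after a further time $T\le dar_1$, during which the other pursuers wait.

All pursuers then fly straight to the origin. Each has at most $(1+\frac32\sqrt d\,a)r_1+T$ to travel. The time from $t_1$ to the end of the round is thus at most

$$\big(1+\tfrac32\sqrt d\,a+2da\big)r_1=(1+\varepsilon)r_1 .$$

Throughout this period,

$$r\ge r_1-\alpha(1+\varepsilon)r_1=\varepsilon^2r_1\ge\varepsilon^2r_0/2 . \tag{4}$$

After $m$ rounds, every evader has been captured, and the stated distance bound holds.

Alternatively, replace $\mathcal F$ by the centers of a covering of the unit sphere with balls of radius $\varepsilon^2/2$. Projecting them onto the unit ball preserves the covering, so assume that they lie in it. At time $t_1$, some pursuer is within $\varepsilon^2r_1/2$ of the designated evader. By Lemma 2(i), it captures that evader in time $T\le\varepsilon r_1/2$. The round ends within $r_1+2T\le(1+\varepsilon)r_1$ of $t_1$, so (4) holds again.

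To count $\mathcal F$, put $w=2\sqrt d\,a<1$. The cubes of side $a$ centered at its points have disjoint interiors and lie in the shell $1-w\le\|\mathbf x\|\le1+w$. If $\Omega_d$ is the volume of the unit ball, then

$$|\mathcal F|\le\Omega_d\frac{(1+w)^d-(1-w)^d}{a^d}\le C_d\,\varepsilon^{-(d-1)} .$$

For $d=3$, the middle expression equals $16\sqrt3\,\pi(1+w^2/3)/a^2$. Since $w<0.403$ and $a>\varepsilon/8.6$, it is less than $6800/\varepsilon^2$. ∎

For slower evaders, a relay can replace the formation. A chase may have to be abandoned, but each abandoned chase delays the evader concerned. The proof shows that these delays are incompatible with an infinite sequence of chases.

**Theorem 3 (Three pursuers).** Let $\alpha<\sqrt2-1$. If three pursuers initially satisfy $B_{ij}>0$ for all $i$, then the pursuer team wins, for every $m$ and $d$.

*Proof.* Put $\nu:=1+\sqrt2$ and $W(t):=\nu r(t)$. The Lipschitz constant of $W$ is at most $\nu\alpha<1$.

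*The strategy.* A round consists of sorties, flown by the three pursuers in cyclic order. Sortie $k$ begins at time $\tau_k$, with $\tau_1$ the start of the round. Its pursuer leaves the origin and applies (2) against a listed evader that is nearest to the origin at time $\tau_k$.

The sortie ends at the first time $t_k$ at which either this evader is captured or the pursuer's distance from the origin equals $W$. After a capture, all three pursuers return and the round ends. Otherwise, put $w_k:=W(t_k)$, which is positive by Lemma 2(ii). The pursuer flies home at full speed, and the next sortie begins at

$$\tau_{k+1}:=\max\{t_k,\ t_{k-2}+w_{k-2}\}.$$

The second entry is the return time of the next pursuer, and it is omitted for $k\le2$.

*Safety.* We have $W>0$ during each sortie. On $[t_k,t_k+w_k]$ we have $W\ge(1-\nu\alpha)w_k>0$, and these intervals contain all the pauses between sorties. Every pursuer stays within distance $W$ of the origin. After a capture, all three are therefore home before $W$ can vanish.

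*Finiteness.* Suppose that no sortie ends in capture. By Lemma 2(i) and $\alpha<1/\nu$,

$$w_k\le t_k-\tau_k\le\frac{W(\tau_k)}{\nu-1}=\frac{W(\tau_k)}{\sqrt2}. \tag{5}$$

Define $\Psi_k:=t_k+\nu w_k$. Since $(1+\nu)/\sqrt2=\nu$, (5) gives

$$\Psi_k\le\tau_k+\nu W(\tau_k). \tag{6}$$

If $\tau_{k+1}=t_k$, it follows that $\Psi_{k+1}\le\Psi_k$.

Otherwise, $\tau_{k+1}=t_{k-2}+w_{k-2}$. Since $t+W(t)$ is nondecreasing and $w_{k-1}\le t_{k-1}-t_{k-2}$,

$$t_{k-2}+w_{k-2}\le t_{k-1}+w_{k-1}\le2t_{k-1}-t_{k-2}.$$

Thus $\tau_k\ge t_{k-1}\ge t_{k-2}+w_{k-2}/2$, and

$$W(\tau_{k+1})\le w_k+\tau_{k+1}-t_k\le\tau_{k+1}-\tau_k\le w_{k-2}/2 .$$

By (6) and $\nu>2$, we get $\Psi_{k+1}\le t_{k-2}+(1+\nu/2)w_{k-2}\le\Psi_{k-2}$.

In both cases, $\Psi_{k+1}\le\max\{\Psi_k,\Psi_{k-2}\}$ for $k\ge3$. Hence $t_k$ increases to a finite limit $t_\infty$, and

$$t_\infty\le\max\{\Psi_k,\Psi_{k+1},\Psi_{k+2}\}\quad\text{for every }k. \tag{7}$$

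Also, $W(\tau_k)\le w_k+t_k-\tau_k\le2(t_k-\tau_k)\to0$. An evader that is chased infinitely often therefore tends to the origin as $t\to t_\infty$. There are finitely many evaders, so for all large $k$ the evader $E$ chased in sortie $k$ is of this kind. Lemma 2(ii) gives

$$w_k\le\|\mathbf x_E(t_k)\|\le\alpha(t_\infty-t_k).$$

Since $\nu\alpha<1$, we obtain $\Psi_k<t_\infty$ for all large $k$. This contradicts (7), so every round ends. ∎

### B. Game of Kind: Evader Team

The evaders wait just inside a shrinking sphere and retreat toward it when approached. A pursuer can force a capture only by going out almost to the sphere. When one does, evaders that are deep inside dash to a much smaller sphere, and that pursuer is too far away to take further part. Some evaders are lost in each dash, so they travel in squads.

The construction uses unit vectors $\boldsymbol\theta_1,\dots,\boldsymbol\theta_K$, a positive integer $k$, and parameters satisfying

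$$0<s<\beta<\alpha,\quad 0<H,\kappa<1,\quad0<\eta\le\tfrac16,\quad0<\mu\le\min\{\alpha-\beta,\ \varepsilon^2\eta/2\}. \tag{8}$$

**Definition 2 (Squad).** A squad with center $\mathbf c(t)$ and size $\lambda(t)$ consists of $k^2$ evaders. Until captured, they occupy the positions $\mathbf c(t)+\lambda(t)\mathbf g$, where

$$\mathbf g\in\big\{(i/k-\tfrac12,\ i'/k-\tfrac12,\ 0,\dots,0):1\le i,i'\le k\big\}.$$

These vectors have norm less than $1$ and are at least $1/k$ apart.

**Lemma 3.** On a closed time interval of length $\Delta$, suppose that the positions prescribed for a squad move at speed at most $1$ and that $\lambda\ge\lambda_0>0$. Then each pursuer captures at most $1+2k\Delta/\lambda_0$ members of the squad during that interval.

*Proof.* When a pursuer captures one member, every other uncaptured member is at least $\lambda_0/k$ away. Its next capture in this squad takes time at least $\lambda_0/(2k)$. ∎

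*Watches.* A watch begins at a time $t_0$ with a radius $R_0$. Its radius and its *posts* at time $t$ are

$$R(t):=R_0-s(t-t_0),\qquad\mathbf b_\ell(t):=R(t)\boldsymbol\theta_\ell .$$

Its *scheduled end* is $t_0+R_0/s$. We use these formulas for $t<t_0$ as well, and set $\mathbf x_{P_j}(t)=\mathbf x_{P_j}(0)$ for $t<0$.

A pursuer at offset $\mathbf z$ from post $\ell$ needs time

$$\gamma_\ell(\mathbf z):=\min\{\sigma\ge0:\|\mathbf z+s\sigma\boldsymbol\theta_\ell\|\le\sigma\} \tag{9}$$

to meet it. This is the Minkowski functional of the unit ball centered at $-s\boldsymbol\theta_\ell$. It is therefore subadditive, the inequality in (9) holds for every $\sigma\ge\gamma_\ell(\mathbf z)$, and

$$\frac{\|\mathbf z\|}{1+s}\le\gamma_\ell(\mathbf z)\le\frac{\|\mathbf z\|}{1-s},\qquad\gamma_\ell(-h\boldsymbol\theta_\ell)=\frac h{1+s}\quad(h\ge0). \tag{10}$$

Let $\sigma_\ell(t):=\min_j\gamma_\ell(\mathbf x_{P_j}(t)-\mathbf b_\ell(t))$, where an empty minimum is $+\infty$. The earliest possible meeting time $t+\sigma_\ell(t)$ is nondecreasing.

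The evaders observe the pursuers at the delayed time $t^-:=t-\eta R(t)$. Put

$$\hat\sigma_\ell(t):=\max\{0,\ \sigma_\ell(t^-)-\eta R(t)\},\qquad D_\ell(t):=\min_j\|\mathbf x_{P_j}(t^-)-\mathbf b_\ell(t)\|.$$

Then $t+\hat\sigma_\ell(t)=\max\{t,\ t^-+\sigma_\ell(t^-)\}$ is nondecreasing, and $\hat\sigma_\ell\le\sigma_\ell$. The *depth* at post $\ell$ is

$$h_\ell(t):=\min\Big\{HR(t),\ (\beta-s)(t-t_0),\ \min_{t_0\le t'\le t}\big[(\beta+s)\hat\sigma_\ell(t')+(\beta-s)(t-t')\big]\Big\}. \tag{11}$$

Each squad assigned to post $\ell$ has center $(R-h_\ell)\boldsymbol\theta_\ell$ and size $\mu R$. In particular, it starts centered at its post.

The interval $[t_0,t_0+R_0/\beta]$ is the *warm-up*. From its end onward, the second term of (11) is at least $R(t)$ and can be omitted. An *alarm* occurs at the first time $t\ge t_0+R_0/\beta$, before the scheduled end, at which $\hat\sigma_\ell(t)\le\eta R(t)$ for some $\ell$. An alarm ends the watch. If there is no alarm, the surviving members of all its squads reach the origin at the scheduled end.

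**Lemma 4.** A watch has the following properties.

(i) The prescribed positions move at speed at most $\alpha$.

(ii) No member of its squads is captured after the warm-up and before the watch ends.

(iii) At an alarm, $D_\ell\le5\eta R$ for some $\ell$.

(iv) From the end of the warm-up onward,

$$h_\ell\ge\min\Big\{HR,\ \frac{\beta-s}{(1+s)^2}D_\ell-2\eta R\Big\}.$$

*Proof.* (i) Each of the three terms in (11) has difference quotients in $[-(\beta+s),\beta-s]$. This is clear for the first two. For the third, the upper bound follows by retaining a minimizing $t'$. The lower bound follows because $t+\hat\sigma_\ell(t)$ is nondecreasing.

The same bounds hold for $h_\ell$. The center therefore has speed $|s+\dot h_\ell|\le\beta$, and each member has speed at most $\beta+\mu s\le\alpha$.

(ii) Let $\mathbf c=\mathbf b_\ell-h_\ell\boldsymbol\theta_\ell$ be the center of a squad. For a pursuer $P$, put $\sigma=\gamma_\ell(\mathbf x_P-\mathbf b_\ell)$. At the times in question, $\sigma\ge\hat\sigma_\ell>\eta R$. Taking $t'=t$ in (11) gives $h_\ell\le(\beta+s)\sigma$. By subadditivity and (10),

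$$\sigma\le\frac{\|\mathbf x_P-\mathbf c\|}{1-s}+\frac{\beta+s}{1+s}\sigma .$$

Consequently,

$$\|\mathbf x_P-\mathbf c\|\ge\frac{(1-s)(1-\beta)}{1+s}\sigma>\tfrac12\varepsilon^2\eta R\ge\mu R .$$

All uncaptured members lie within $\mu R$ of $\mathbf c$, so none coincides with $P$.

(iii) At an alarm, $\sigma_\ell(t^-)\le2\eta R(t)$ for some $\ell$. By (10), a pursuer was within $4\eta R(t)$ of that post at time $t^-$. The post has since moved by at most $\eta R(t)$.

(iv) Let $t'\in[t_0,t]$ and $t''=t'-\eta R(t')$. At time $t''$, every pursuer was at distance at least $D_\ell(t)-(1+s)(t-t'')$ from the post. By (10),

$$\hat\sigma_\ell(t')\ge\frac{D_\ell(t)}{1+s}-(t-t')-2\eta R(t').$$

Using $R(t')=R(t)+s(t-t')$ and $2\eta\le1$, we obtain

$$\hat\sigma_\ell(t')+(1+s)(t-t')\ge\frac{D_\ell(t)}{1+s}-2\eta R(t).$$

Multiplying by $(\beta-s)/(1+s)\le\min\{1,\beta+s\}$ gives the required lower bound on the third term of (11). ∎

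*Dashes.* Suppose that an alarm occurs at time $t$ and radius $R$. The evaders choose $h\in(0,H]$ and keep some squads whose depth is at least $hR$. The other squads stop for good.

Each kept squad is assigned a post of a new watch of radius $\kappa R$. Its members move to their new starting positions with constant velocities, taking time $(1-h+\mu+2\kappa)R/\alpha$. The old positions have norm at most $(1-h+\mu)R$, and the new ones have norm at most $2\kappa R$. The motion is therefore admissible, and it preserves the form in Definition 2.

The scheduled end of the new watch is $t+\Phi(h)R$, where

$$\Phi(h):=\frac{1-h+\mu+2\kappa}{\alpha}+\frac\kappa s .$$

We will always have $\Phi(h)<1$. This has two consequences.

- **(D1)** Each alarm moves the scheduled end earlier. All later watches thus finish by time $t+\Phi(h)R$, and they have radius at most $\kappa R$.
- **(D2)** The dash and the next warm-up together last less than $R$, and the squad size stays at least $\mu\kappa R(\beta-s)/\beta$. By Lemma 3, a squad loses at most $n(1+Ak)$ members in this period, where $A:=2\beta/(\mu\kappa(\beta-s))$.

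Given $\mathbf y\ne0$, call a pursuer *early* if $\alpha\|\mathbf x_{P_j}(0)\|\le\|\mathbf y\|$. Let $n_0$ be the number of early pursuers.

**Lemma 5.** Suppose that $s,\beta,H,\eta$ and the directions are chosen within the ranges in (8) so that

$$(1-H)/\alpha+6\eta<1. \tag{12}$$

Suppose also that, in every watch against $n_0$ pursuers, at each time from the end of the warm-up onward some post has depth $HR$. Then every neighborhood of $\mathbf y$ contains the initial positions of a finite winning evader team.

*Proof.* By (12), we can choose $\mu$ and $\kappa$ satisfying (8) and

$$\Phi(H)+6\eta+2\kappa<1. \tag{13}$$

Take $K^{n_0+1}$ squads, all centered at $\mathbf y$ and of size $\mu R_0$. Divide them equally among the posts. Translate them, in time $(\|\mathbf y\|+R_0)/\alpha$, to the start of a watch of radius $R_0$.

By (D1), all watches finish by time $(\|\mathbf y\|+R_0)/\alpha+R_0/s$. Choose $R_0$ so small that the squads start in the given neighborhood, away from the origin, and that only early pursuers can enter the ball of radius $2R_0$ by this time. From the first watch onward, the kept squads remain in that ball. We may therefore run the watches using only the early pursuers.

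At each alarm, keep the squads at one post of depth $HR$. Divide them equally among the $K$ new posts, and dash with $h=H$.

By Lemma 4(iii), at an alarm some early pursuer is within $6\eta R$ of a post. Its distance from the origin is at least $(1-6\eta)R$. By (13) and (D1), it stays more than $2\kappa R$ from the origin during all later watches. A pursuer responsible for a later alarm is within $(1+6\eta)\kappa R\le2\kappa R$ of the origin. Different alarms are therefore caused by different pursuers.

There are thus at most $n_0$ alarms. The supply of squads suffices, and the last watch reaches its scheduled end.

Consider a squad in that watch. By Lemma 4(ii), it has suffered losses only during the initial translation, the dashes and the warm-ups. By Lemma 3 and (D2), these losses are $O(k)$, with a constant independent of $k$ and of the pursuers' motion. For large $k$, one of its $k^2$ members survives and reaches the origin. ∎

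**Theorem 4 (Evader team winning region).** Fix the initial pursuer positions and $\mathbf y\ne0$, and let $n_0$ be the number of early pursuers. In each of the following cases, every neighborhood of $\mathbf y$ contains the initial positions of a finite winning evader team.

(i) $n_0<\mathcal N_d\big((1-\alpha)/\alpha\big)$.

(ii) $Qn_0<\mathcal N_d(\rho)$, where $\rho>\dfrac{1-\alpha}{\alpha(1+\alpha)}$ and $Q=Q(\alpha,\rho)$ is a suitable constant independent of $d$.

*Proof.* We verify the hypotheses of Lemma 5.

(i) By Lemma 1(iii), there are $\rho_2>\rho_1>(1-\alpha)/\alpha$ with $n_0<\mathcal N_d(\rho_2)$. Let the directions form a $(\rho_2-\rho_1)$-net of the unit sphere. No $n_0$ balls of radius $\rho_1$ cover this net. At every time, therefore, $D_\ell>\rho_1R$ for some $\ell$.

Choose $H$ with $1-\alpha<H<\min\{1,\alpha\rho_1\}$. Then take $\beta$ close to $\alpha$, and $s$ and $\eta$ small, so that (12) holds and

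$$\frac{\beta-s}{(1+s)^2}\rho_1-2\eta\ge H.$$

Lemma 4(iv) gives $h_\ell=HR$.

(ii) Here the sphere shrinks almost as fast as the evaders can move. Fix $\rho_1$ strictly between $(1-\alpha)/(\alpha(1+\alpha))$ and $\rho$. Put

$$\Lambda:=\frac1{\beta-s},\qquad\sigma_0:=\frac H{\beta+s}+\eta(\Lambda+1).$$

At $s=\alpha$ and $\sigma=(1-\alpha)/(2\alpha)$, the quantity $\sigma/(1-s\sigma)$ equals $(1-\alpha)/(\alpha(1+\alpha))$. We can therefore choose $H>1-\alpha$ close to $1-\alpha$, then $s<\beta$ close to $\alpha$, and finally $\eta$ small, so that (12) holds and

$$s\sigma_0<1,\qquad\frac{\sigma_0}{1-s\sigma_0}\le\rho_1. \tag{14}$$

Set $Q:=\lceil2\Lambda/\eta\rceil+1$. None of these choices involves $d$. Let the directions form a $(\rho-\rho_1)$-net of the unit sphere.

Fix a time $t$ at or after the end of the warm-up, and scale space and time so that $R(t)=1$. Suppose that $h_\ell(t)<H$. By (11), there is a $t'\le t$ with

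$$t-t'<\Lambda,\qquad\hat\sigma_\ell(t')<H/(\beta+s).$$

Then $R(t')\le1+s\Lambda\le\Lambda$. The time $t''=t'-\eta R(t')$ lies in $[t-2\Lambda,t]$ and satisfies $\sigma_\ell(t'')\le H/(\beta+s)+\eta\Lambda$.

One of the $Q$ times $t,\ t-\eta,\dots,\ t-(Q-1)\eta$ lies in $[t''-\eta,t'']$. Call it $\bar t$. Monotonicity of $t+\sigma_\ell(t)$ gives $\sigma_\ell(\bar t)\le\sigma_0$. By (9), some pursuer satisfies

$$\big\|\mathbf x_{P_j}(\bar t)-(R(\bar t)-s\sigma_0)\boldsymbol\theta_\ell\big\|\le\sigma_0 .$$

Since $R(\bar t)\ge1$, (14) places $\boldsymbol\theta_\ell$ within distance $\rho_1$ of $\mathbf x_{P_j}(\bar t)/(R(\bar t)-s\sigma_0)$.

There are at most $Qn_0$ such points. If every post had depth less than $H$, the balls of radius $\rho$ about these points would cover the sphere. This contradicts $Qn_0<\mathcal N_d(\rho)$. ∎

The team constructed in Lemma 5 is exponentially large in $n_0$, because each alarm discards most of the squads. The next result avoids this. It chooses the depth of each dash so that at most two squads are discarded for each pursuer left behind.

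**Theorem 5 (Polynomially many evaders).** Let $n\ge1$ satisfy

$$(2n+1)\big[22\varepsilon(2+\log_2n)\big]^{d-1}\le1. \tag{15}$$

There is a team of $(2n+1)\lceil10n(n+1)\varepsilon^{-5}\rceil^2$ evaders, starting within distance $\varepsilon^3$ of the unit sphere, that defeats $n$ pursuers wherever they start.

*Proof.* Set $\delta=11\varepsilon$, $L=\lfloor\log_2n\rfloor+1$, $H=(L+1)\delta$, and

$$s=\eta=\varepsilon,\quad\beta=1-2\varepsilon,\quad\mu=\varepsilon^3/2,\quad\kappa=\varepsilon^2,\quad k=\lceil10n(n+1)\varepsilon^{-5}\rceil .$$

By (15), $H<\frac12$ and $\varepsilon<\frac1{44}$, so (8) holds. Also, $\mathcal N_d(2H)\ge2n+1$ by Lemma 1(i). We can therefore choose, one at a time, $K=2n+1$ directions whose mutual distances exceed $2H$.

Begin a watch of radius $1$ at time $0$, with one squad at each post. Each squad retains its direction in later watches. All $K$ posts are used in defining alarms, even after their squads have stopped.

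Consider an alarm at time $t$ and radius $R$. For $1\le q\le L+1$, let $S_q$ be the set of pursuers whose observed position $\mathbf x_{P_j}(t^-)$ is within $q\delta R$ of a post $\mathbf b_\ell(t)$. By Lemma 4(iii), $S_1\ne\emptyset$. Since $2^L>n$, there is a $q\le L$ with

$$|S_{q+1}|\le2|S_q|.$$

Stop the squads for which $D_\ell\le(q+1)\delta R$. A point is within $HR$ of at most one post, so at most $2|S_q|$ squads stop.

Since $(\beta-s)/(1+s)^2\ge1-5\varepsilon$ and $(q+1)\delta\le H<\frac12$, Lemma 4(iv) shows that every remaining squad has depth at least $hR$, where $h:=(q+1)\delta-5\varepsilon$. Let these squads dash. As $\mu+2\kappa\le\varepsilon$,

$$\Phi(h)\le\frac{1-(q+1)\delta+6\varepsilon}{1-\varepsilon}+\varepsilon\le1-(q+1)\delta+9\varepsilon=1-q\delta-2\varepsilon .$$

At time $t$, each pursuer in $S_q$ is at least $(1-q\delta-\varepsilon)R$ from the origin. By (D1), it stays at distance at least $\varepsilon R>2\kappa R$ during all later watches. A pursuer counted at a later alarm is within $(1+H+\eta)\kappa R\le2\kappa R$ of the origin. The sets $S_q$ selected at different alarms are therefore disjoint.

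It follows that there are at most $n$ alarms and that at most $2n$ squads stop. Some squad remains until a watch reaches its scheduled end.

In (D2) we have $A\le8\varepsilon^{-5}$. The first warm-up lasts at most $2$ and has squad size at least $\varepsilon^3/4$, so its losses are also at most $n(1+8k\varepsilon^{-5})$. In total, the remaining squad loses at most

$$n(n+1)(1+8k\varepsilon^{-5})\le9n(n+1)k\varepsilon^{-5}<k^2$$

members. At least one reaches the origin. ∎

**Remark 2.** For fixed $d$ and small $\varepsilon$, condition (15) allows $n$ of order $(\varepsilon\log(1/\varepsilon))^{-(d-1)}$. The number of evaders used is $O(\varepsilon^{-5d-5})$.

### C. The Guard Number

**Theorem 6.** Let $d\ge2$ and $0<\alpha<1$.

(i) The guard number is finite, and

$$\Big(\frac\alpha{1-\alpha}\Big)^{d-1}\le\mathcal N_d\Big(\frac{1-\alpha}\alpha\Big)\le n^\star(\alpha,d)\le\frac{C_d}{(1-\alpha)^{d-1}} .$$

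(ii) In 3D space, for $\alpha>\frac12$,

$$\frac{2\alpha(\alpha+\sqrt{2\alpha-1})}{(1-\alpha)^2}\le n^\star(\alpha,3)\le\frac{6800}{(1-\alpha)^2}.$$

(iii) If $\alpha<\sqrt2-1$, then $n^\star(\alpha,d)\le3$ for every $d$. If $\alpha>\sqrt2-1$, then

$$1<\frac{\alpha(1+\alpha)}{1-\alpha}\le\liminf_{d\to\infty}n^\star(\alpha,d)^{1/d}\le\limsup_{d\to\infty}n^\star(\alpha,d)^{1/d}\le1+\frac4{(1-\alpha)^2}.$$

*Proof.* Pursuers at the origin satisfy $B_{ij}>0$ for all $i$, and they are early for every $\mathbf y$. Parts (i) and (ii) thus follow from Theorem 2, Theorem 4(i) and Lemma 1.

The first assertion of (iii) is Theorem 3. Theorem 4(ii) gives $n^\star\ge\rho^{-(d-1)}/Q(\alpha,\rho)$ for every $\rho>(1-\alpha)/(\alpha(1+\alpha))$, which proves the bound on the lower limit. That bound exceeds $1$ exactly when $\alpha^2+2\alpha>1$. The bound on the upper limit follows from $n^\star\le\mathcal N_d(\varepsilon^2/2)$ and Lemma 1(i). ∎

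Both the speed advantage and the finiteness of the target are necessary for a bounded team to exist.

**Corollary 1.** Allow any $\alpha>0$, and replace the origin by a nonempty closed target $\mathcal T\subsetneq\mathbb R^d$, with the evaders starting outside it. Some fixed finite placement of pursuers defeats every finite evader team if and only if $\alpha<1$ and $\mathcal T$ is finite.

*Proof.* If $\alpha<1$ and $\mathcal T$ is finite, place the team of Theorem 2 at each target point. The teams play independently, and each treats evaders captured by the others as standing still.

If $\alpha\ge1$, the evaders may restrict their speed to a value just below $1$. Theorem 4(i), applied at one target point, then defeats any given team.

Finally, let $\mathcal T$ be infinite, and consider $n$ pursuers. Choose $n+1$ target points and a radius $\delta>0$ for which the closed balls about them are disjoint. Start $n+1$ squads of a small size $\lambda$ outside $\mathcal T$, with $\lambda+\lambda/\alpha<\delta$. Translate them at speed at most $\min\{\alpha,1\}$ so that their centers reach the chosen points simultaneously. For large $k$, Lemma 3 leaves a survivor in every squad. At that time one of the balls contains no pursuer. A survivor in that ball reaches its center before any pursuer can interfere, unless the evaders have already won. ∎

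## V. Numerical Illustrations

The following figures are evaluations of the bounds proved above.

**Example 1.** In 3D space with $\alpha=0.4$, three pursuers starting at the target capture any finite number of evaders. One-to-one assignment needs as many pursuers as evaders. For faster evaders, Theorem 6(ii) gives the following necessary team sizes.

| Speed ratio $\alpha$ | 0.6 | 0.7 | 0.8 | 0.9 |
|---|---|---|---|---|
| Lower bound on $n^\star(\alpha,3)$ | 8 | 21 | 63 | 323 |

The upper constant has not been optimized. As $\alpha\to1$, the two bounds in Theorem 6(ii) have the same order, but their ratio tends to $1700$.

**Example 2.** Let the target be a ball of small radius $\delta$, with the pursuers at its center and the evaders at distance at least $1$ from the center. The team of Theorem 2 captures all the evaders outside the ball whenever

$$m<\frac{\log(1/\delta)}{\log(2/\varepsilon^2)} .$$

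Its capacity therefore grows without bound as $\delta\to0$. Against fewer than $\mathcal N_d((1-\alpha)/\alpha)$ pursuers, Theorem 4 supplies one fixed evader team that enters the ball for every $\delta>0$. The distinction between large and small teams thus persists for small targets of positive radius, where it does not depend on the tie rule.

## VI. Conclusion and Future Work

When faster pursuers can capture repeatedly, the team needed to guard a point is bounded independently of the number of evaders. In fixed dimension, its size has order $(1-\alpha)^{-(d-1)}$ as $\alpha\to1$. As the dimension grows, it stays at most three below the speed ratio $\sqrt2-1$ and grows exponentially above it.

Several questions remain open. We have not determined whether $(1-\alpha)^{d-1}n^\star(\alpha,d)$ converges, what happens at $\alpha=\sqrt2-1$, or whether two pursuers can replace three in Theorem 3. We also do not know whether the logarithmic loss in Theorem 5 is necessary. For a given number of evaders, the exact barrier and the Game of Degree remain to be found.
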